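# Optimality of Box Validity in Byzantine Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Validity conditions specify where the aggregate of $n$ vectors in $\mathbb R^d$ may lie when up to $t$ of them are Byzantine. Convex validity requires $n>(d+1)t$. Box validity, the guarantee of the coordinate-wise median, has dimension-free resilience, but it can stretch a ball containing the honest inputs by a factor $\sqrt{\min\{n,d\}}$. We ask whether a better condition exists among all *composable* ones, for which aggregating valid vectors again gives a valid vector. We prove that every solvable composable condition with convex valid sets has stretch $\Omega\big(\frac tn\sqrt{d/\log d}\big)$ on sufficiently many inputs. No symmetry or continuity is assumed. For conditions with no preferred origin or sign, we determine the optimal stretch on $n$ inputs: it is $\Theta\big(\sqrt{\min\{n,dt/n\}}\big)$. It equals exactly $\sqrt n$ once $d\ge 28n^2/t$. In high dimension, box validity is therefore optimal in this class, even against a single Byzantine client. We also characterize the coordinate-wise median by its stability under repeated aggregation.

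**CCS Concepts:** Computing methodologies → Distributed algorithms.

**Keywords:** federated learning, Byzantine failures, validity conditions, Helly number, coordinate-wise median

## 1 Introduction

In federated learning, clients train a common model by repeatedly aggregating their local vectors, through a server or among themselves. Some clients may be Byzantine and report arbitrary vectors. A validity condition limits their influence by confining the aggregate to a region determined by the honest inputs.

Two conditions are standard. Convex validity keeps the output in the convex hull of the honest inputs, but tolerates no failure when the model has more parameters than there are clients. Box validity keeps the output in their bounding box, and Cambus et al. [4] build their median-based algorithms around it. Its resilience is independent of the dimension, but the corners of the box can be far from every honest input. Both conditions are *composable*: valid outputs can be reused as honest inputs, and the original guarantee still holds. This lets a validity proof extend over any number of sub-rounds or levels of aggregation.

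In this work, we show that the large corners cannot be avoided. The *stretch* $\sigma_N$ of a condition is the factor by which it can enlarge a ball containing $N$ honest inputs, and $\sigma_\infty=\sup_N\sigma_N$. Convex validity has stretch 1, and box validity has $\sigma_N=\sqrt{\min\{N,d\}}$. Let $r=\lceil n/t\rceil-2$. We prove three results.

* Every solvable composable condition with convex valid sets has $\sigma_\infty=\Omega\big(\sqrt{d/\log d}\,/r\big)$ (Theorem 4.2). For a constant fraction of Byzantine clients, none improves on the box by more than a factor $O(\sqrt{\log d})$.
* If the condition is also symmetric, then on some subspace of dimension at least $d/(28r)$ it guarantees no more than box validity (Theorem 4.6). The optimal stretch is $\Theta\big(\sqrt{\min\{N,d/r\}}\big)$, and the box is exactly optimal for $d\ge 28rN$ (Theorem 4.10).
* For $n=2t+1$, the coordinate-wise median is, up to a choice of basis, the only translation-equivariant rule that cannot be driven to infinity by repeated aggregation and averaging (Theorem 5.2).

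## 2 Related work

Mendes et al. [11] showed that synchronous agreement with convex validity is possible exactly when $n>\max\{3,d+1\}t$. Hyperbox algorithms achieve box validity for $n>3t$ [3, 4]. Two attempts to find a condition with both advantages failed. Xiang and Vaidya [17] showed that convex validity in every pair of coordinates needs as many clients as full convex validity. Cambus et al. [5] showed that staying in the minimum enclosing ball also has dimension-dependent resilience. These results exclude specific conditions, while ours apply to all composable ones.

Constant stretch is possible without composability. The minimum enclosing ball inflated by $\sqrt2$ is achievable by a server for $n>2t$ [5]. Milentijević and Schmid [12] achieve inflation $\sqrt6$ without a server for $n>3t$. Our results show that such guarantees cannot be made composable.

Composable conditions are the convexity spaces of [6, 9, 13], where resilience is governed by the Helly number. Lemma 4.1 is the standard argument from that literature. We ask which convexity spaces with small Helly number exist on $\mathbb R^d$.

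For translates of one convex body, Szőkefalvi-Nagy [16] proved that Helly number two characterizes parallelotopes. Boltyanski expressed the Helly number through positive dependencies among normals (see [2]). Lemma 4.7 is his argument, and Theorem 5.2 applies Szőkefalvi-Nagy's characterization to aggregation rules. Lemma 4.8 starts from Seymour's idea of contracting a longest circuit (see [8]). The quadratic depth bound obtained from that idea [7] would give dimension of order $d/r^2$ in Theorem 4.6, and the tight order needs a further argument. Section 4.1 has no translates to work with. It combines the colorful Helly theorem [1] with an induction over scales that is reminiscent of Enflo's [10].

## 3 Preliminaries

### 3.1 Byzantine-tolerant aggregation

There are $n$ clients with inputs in $\mathbb R^d$. At most $t$ are Byzantine, where $1\le t<n/2$. We set
$$h=\lceil n/t\rceil-1\ge2,\qquad r=h-1 .$$
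Norms are Euclidean, and $B(z,\rho)$ is a closed ball.

A *centralized algorithm* is a map $F:(\mathbb R^d)^n\to\mathbb R^d$. A *decentralized algorithm* provides, for each $\varepsilon>0$, a deterministic terminating protocol whose honest outputs are within distance $\varepsilon$ of each other. We do not restrict rounds or computation. An algorithm *preserves* a set $K$ if its honest outputs lie in $K$ whenever all honest inputs do. Intersections of preserved sets are preserved.

### 3.2 Validity conditions

**Definition 3.1 (Composable condition).** A composable validity condition is a family of closed convex subsets of $\mathbb R^d$, called *regions*. For a finite set $S$ of honest inputs, the *valid set* $V(S)$ is the intersection of all regions containing $S$. The condition is *solvable* if some centralized or decentralized algorithm preserves all regions.

Equivalently, $V$ assigns to each $S$ a closed convex superset, such that $T\subseteq V(S)$ implies $V(T)\subseteq V(S)$. Given such a map, take its values as the regions.

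**Definition 3.2 (Symmetric condition).** A composable condition is *symmetric* if its regions have non-empty interior and $z-K$ is a region for every region $K$ and every $z\in\mathbb R^d$.

Two point reflections compose to a translation, so translates of regions are then regions. Convex validity, box validity and the coordinate-projection conditions of [17] are symmetric, with half-spaces as regions.

**Definition 3.3 (Stretch).** The stretch $\sigma_N$ is the least $\sigma\in[1,\infty]$ such that $S\subseteq B(z,\rho)$ and $|S|\le N$ imply $V(S)\subseteq B(z,\sigma\rho)$, for all $z$ and all $\rho>0$. We write $\sigma_\infty=\sup_N\sigma_N$.

A single aggregation involves at most $n$ inputs. Larger $N$ arise when outputs of different groups are combined.

### 3.3 Tools

A family of sets has *Helly number at most $h$* if every finite subfamily with empty intersection contains at most $h$ sets with empty intersection. A *circuit* is a minimal linearly dependent family of vectors. It is *positive* if its dependency has only positive coefficients.

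We write $\gamma_{p,\tau}$ for the Gaussian measure with mean $p$ and covariance $\tau I$, and $\gamma=\gamma_{0,1}$. The standard normal distribution function is $\Phi$. Inequalities between measures hold on all Borel sets. We use four classical facts.

* **Colorful Helly theorem** (Lovász, see [1]). Given $d+1$ finite families of convex sets in $\mathbb R^d$, each with empty intersection, one can choose one set from each family so that the chosen sets have empty intersection.
* **Gaussian isoperimetry** [18]. If $\gamma(A)=\Phi(s)$, then $\gamma(A+B(0,R))\ge\Phi(s+R)$.
* **Strassen's theorem** [15]. Let $\mu$ be a probability measure and $\nu$ a finite measure with $\mu(A)\le\nu(A+B(0,R))$ for all closed $A$. Then there are random vectors $x\sim\mu$ and $g$ with $\mathrm{law}(g)\le\nu$ and $\|x-g\|\le R$. (To reduce to equal masses, add to $\mu$ a dummy point that may be matched to anything.)
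* **Normals** [14, Theorem 18.8]. Let $K$ be convex with non-empty interior. A *normal* of $K$ is the outer unit normal at a boundary point with a unique supporting hyperplane. The closure of $K$ is the intersection of the corresponding half-spaces. If $u$ is the normal at the boundary point $0$ and $\langle u,w\rangle<0$, then $\eta w\in\operatorname{int}K$ for all small $\eta>0$.

## 4 Validity conditions: lower bounds and algorithms

The algorithm enters our lower bounds only through the following lemma.

**Lemma 4.1.** *Let an algorithm preserve $K_1,\dots,K_q$, where $q>h$, and let any $q-1$ of these sets intersect. Then for every $\varepsilon>0$ some point is within distance $\varepsilon$ of all of them. If the sets are compact or the algorithm is centralized, they have a common point.*

*Proof.* Choose $p_i\in\bigcap_{j\ne i}K_j$. Since $qt\ge n$, we can split the clients into $q$ possibly empty groups of size at most $t$. Give input $p_i$ to group $i$, and let everyone follow the protocol. For each $j$, this is also an execution in which group $j$ is Byzantine and all honest inputs lie in $K_j$. So the server, or every client outside group $j$, outputs a point of $K_j$. All outputs are within $\varepsilon$ of each other. For compact sets, let $\varepsilon\to0$. □

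Applying the lemma to a minimal subfamily with empty intersection shows that the compact preserved sets have Helly number at most $h$. For a centralized algorithm, this holds for all preserved sets.

### 4.1 General conditions

**Theorem 4.2.** *Every solvable composable condition satisfies*
$$\sigma_\infty\ \ge\ \frac1{64h}\sqrt{\frac d{\ln(22d)}} .$$

We derive this from a statement about covers of $\mathbb R^d$.

**Theorem 4.3.** *Let a family of convex sets in $\mathbb R^d$ have Helly number at most $h$, where $h\ge2$. If every unit ball lies in a member of diameter at most $D$, then $D\ge\frac1{32h}\sqrt{d/\ln(22d)}$.*

We may assume $h\le d$, since $D\ge2$. Scale the family by 2 and partition $\mathbb R^d$ into countably many Borel cells of diameter at most 1. We can then assign to each $x$ a member $C_x\supseteq B(x,1)$ of diameter at most $2D$ that depends only on the cell of $x$. Call a tuple $(x_1,\dots,x_h)$ *split* if $\bigcap_iC_{x_i}=\emptyset$. This is a Borel property.

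A pair $(\tau,k)$ of positive numbers is *feasible* if there are a point $p$ and a random split tuple with
$$\mathrm{law}(x_i)\le e^k\gamma_{p,\tau}\qquad\text{for all }i .$$
The entries may be dependent. Distant points form split tuples, so some pair with large $\tau$ is feasible. We will drive $\tau$ to zero while keeping $k\tau$ small. This produces a split tuple inside a unit ball, which is impossible.

**Lemma 4.4.** *If $\mathrm{law}(x)\le e^k\gamma$, then $x$ can be coupled with a vector $g$ such that $\mathrm{law}(g)\le2\gamma$ and $\|x-g\|\le\sqrt{2k}$.*

*Proof.* Let $R=\sqrt{2k}$, and let $A$ be closed with $\gamma(A)=\Phi(-s)>0$. By isoperimetry, $\gamma(A+B(0,R))\ge\Phi(R-s)$. If $s\le R$, this is at least $1/2$. If $s>R$, it is at least $e^{R^2/2}\Phi(-s)=e^k\gamma(A)$, because $(v+R)^2\ge v^2+R^2$ for $v\ge0$. In both cases $\Pr[x\in A]\le2\gamma(A+B(0,R))$, which also holds if $\gamma(A)=0$. Strassen's theorem gives the coupling. □

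Let $\Lambda=\binom{d+1}h(2h)^h$ and $L=\ln(2h\Lambda)$. Since $\Lambda\le(2e(d+1))^h$ and $2h\le2^h$, we have $L\le h\ln(22d)$.

**Lemma 4.5.** *If $(\tau,k)$ is feasible, then so is $(\tau',k')$, where*
$$\tau'=\frac rh\,\tau,\qquad k'=\frac hr\,k+2\sqrt{kL/r}+L .$$

*Proof.* Use coordinates in which $p=0$ and $\tau=1$. By Lemma 4.4, attach to each $x_i$ a vector $g_i$ with $\mathrm{law}(g_i)\le2\gamma$ and $\|x_i-g_i\|\le R=\sqrt{2k}$. Let $\pi$ be the average over $i$ of the laws of $(x_i,g_i)$. Its first marginal is at most $e^k\gamma$.

*Selecting a new tuple.* Take $d+1$ independent copies of the tuple with its attached vectors. The colorful Helly theorem selects one entry from each copy so that the corresponding sets have empty intersection. Some $h$ of these entries already form a split tuple. Let $(X_1,G_1),\dots,(X_h,G_h)$ be the first such selection from $h$ different copies, in a fixed ordering of the $\binom{d+1}hh^h$ possible selections.

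Put $Y=\sum_jG_j$, $W_j=Y-G_j$ and $\Delta_j=G_j-X_j$. In any fixed selection, the $h$ pairs are independent, and the sum of $r$ of the attached vectors has law at most $2^r\gamma_{0,r}$. A union bound over selections gives
$$\mathrm{law}(X_j,G_j,W_j)\le\Lambda\cdot\pi\otimes\gamma_{0,r}.\tag{1}$$

*Removing the displacements.* Let $\mathcal E$ be the event that $\langle W_j,\Delta_j\rangle\le R\sqrt{2rL}$ for all $j$. By (1) and the Gaussian tail bound, it fails with probability at most $h\Lambda e^{-L}=1/2$.

Let $\varphi$ be the density of $\gamma_{0,r}$. If $\|\Delta\|\le R$ and $\langle w,\Delta\rangle\le R\sqrt{2rL}$, then
$$\frac{\varphi(w)}{\varphi(w+\Delta)}=\exp\frac{2\langle w,\Delta\rangle+\|\Delta\|^2}{2r}\le M:=\exp\Big(2\sqrt{kL/r}+\frac kr\Big).$$
We have $Y-X_j=W_j+\Delta_j$. So for every Borel set $A$, inequality (1) yields
$$\Pr[\mathcal E,\ (X_j,Y-X_j)\in A]\le\Lambda M\iint\mathbf 1_A(x,w+g-x)\,\varphi(w+g-x)\,dw\,d\pi(x,g)\le\Lambda Me^k(\gamma\otimes\gamma_{0,r})(A).$$
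From now on, condition on $\mathcal E$. Since $2\Lambda Me^k\le e^{k'}$, the law of $(X_j,Y-X_j)$ is at most $e^{k'}\gamma\otimes\gamma_{0,r}$.

*Conditioning on the sum.* If $(x,w)\sim\gamma\otimes\gamma_{0,r}$, then $y=x+w$ has law $\gamma_{0,h}$, and $x$ given $y$ has law $\gamma_{y/h,\,r/h}$. Hence $Y$ has a density $f$ with respect to $\gamma_{0,h}$, and for almost every $y$ and all $j$,
$$f(y)\cdot\mathrm{law}(X_j\mid Y=y)\le e^{k'}\gamma_{y/h,\,r/h}.$$
The set $\{f\ge1\}$ has positive measure. For almost every $y$ in it, the conditional law of $(X_1,\dots,X_h)$ is concentrated on split tuples and shows that $(r/h,k')$ is feasible. □

*Proof of Theorem 4.3.* Let $\tau_0=8D^2/d$ and $g\sim\gamma_{0,\tau_0}$. By the Paley–Zygmund inequality,
$$\Pr[\|g\|>2D]=\Pr[\chi^2_d>d/2]\ge1/12 .$$
On this event, $C_g$ and $C_{-g}$ are disjoint, so $(g,-g,\dots,-g)$ is split. Thus $(\tau_0,k_0)$ is feasible for $k_0=rL\ge\ln12$.

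Iterating Lemma 4.5 gives feasible pairs $(\tau_i,k_i)$ with $\tau_i=(r/h)^i\tau_0$ and $k_i\ge rL$. The last inequality implies $k_{i+1}\le\frac hrk_i+3\sqrt{k_iL/r}$, and therefore
$$\sqrt{k_{i+1}\tau_{i+1}}\le\sqrt{k_i\tau_i}+\tfrac32\sqrt{\tau_{i+1}L/h}.$$
As $\sum_{i\ge1}\sqrt{\tau_i}\le2h\sqrt{\tau_0}$, we get $k_i\tau_i\le16hL\tau_0$ for all $i$.

Suppose that $16hL\tau_0\le1/8$. Consider the point $p$ and the tuple witnessing $(\tau_i,k_i)$. Since $\mathbb E\,e^{\chi_d^2/4}=2^{d/2}$, each entry satisfies
$$\Pr[\|x_j-p\|>1]\le e^{k_i}\,2^{d/2}e^{-1/(4\tau_i)}\le2^{d/2}e^{-1/(8\tau_i)} .$$
For large $i$ this is less than $1/h$. Then with positive probability $p$ lies in every $C_{x_j}$, although the tuple is split. Hence $16hL\tau_0>1/8$, that is, $D^2>d/(1024hL)$. The bound on $L$ finishes the proof. □

*Proof of Theorem 4.2.* Assume $\sigma_\infty<\infty$ and fix $\delta>0$. For each $x$, choose a finite set $S_x\subseteq B(x,1+\delta)$ whose convex hull contains $B(x,1)$. The sets $V(S_x)$ are compact, convex and preserved, and have diameter at most $2(1+\delta)\sigma_\infty$. By Lemma 4.1, Theorem 4.3 applies to them. Let $\delta\to0$. □

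### 4.2 Symmetric conditions

For symmetric conditions, we find an actual box among the valid outputs.

**Theorem 4.6.** *For every solvable symmetric condition, there are $m\ge d/(28r)$ linearly independent vectors $x_1,\dots,x_m$ with the following property. For every finite set $S$ in their span, $V(S)$ contains the bounding box of $S$ with respect to the basis $x_1,\dots,x_m$.*

We first show that the normals of the regions have only short circuits.

**Lemma 4.7.** *Let an algorithm preserve a translation-invariant family of convex sets with non-empty interior. Then every positive circuit among their normals has at most $h$ elements.*

*Proof.* Let $u_1,\dots,u_q$ be a positive circuit with $q>h$. Choose members $K_j$ with normal $u_j$ at the boundary point $0$. Any $q-1$ of the $u_j$ are independent, so there are points $p_i$ with $\langle u_j,p_i\rangle=-2$ for all $j\ne i$. For small $\eta>0$, we have $\eta(p_i+u_j)\in\operatorname{int}K_j$ whenever $i\ne j$. So any $q-1$ of the sets $K_j-\eta u_j$ intersect.

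By Lemma 4.1, some $y$ is within distance $\eta/2$ of all these sets. The $j$-th set lies in $\{\langle u_j,\cdot\rangle\le-\eta\}$, so $\langle u_j,y\rangle<0$ for all $j$. This contradicts the positive dependency. □

Let $U$ be a possibly infinite family of vectors spanning a finite-dimensional space $E$. Call non-zero linear functionals on $E$ *disjoint* if each $u\in U$ is non-zero under at most one of them. Let $\nu(U)$ be the largest number of disjoint functionals.

**Lemma 4.8.** *If all circuits of $U$ have at most $c$ elements, where $c\ge2$, then $\dim E\le28(c-1)\,\nu(U)$.*

The proof needs the following statement, which lets us join three long circuits into a longer one.

**Lemma 4.9.** *Let $C$ be a set of size $s\ge3$, and let $(\mathcal A_j)$ be a non-empty collection of families of non-constant functions $C\to\mathbb R$. Suppose that after removing any one family, the remaining functions and the constants span $\mathbb R^C$. Then there are $a,a'$ from different families, $\beta\ne0$, and a level set $Z$ of $a-\beta a'$, such that $a$ is not constant on $Z$ and $|Z|\le12s/13$.*

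*Proof.* Assume the contrary. Suppose that $a,a'$ come from different families and both separate two points $x,y$. There is a unique $\beta\ne0$ for which $a-\beta a'$ agrees at $x$ and $y$. By assumption,
$$\text{the level set } Z \text{ of } a-\beta a' \text{ through } x,y \text{ has more than } 12s/13 \text{ elements.}\tag{2}$$

Any two non-constant functions separate a common pair of points. So by (2), functions from different families agree, up to scaling and adding a constant, outside fewer than $s/13$ points. These operations do not affect the statement. Fix a function $a_0$, and write $D_a=\{x:a(x)\ne a_0(x)\}$. We normalize the functions outside the family of $a_0$ so that $|D_a|<s/13$. By comparison with one of them, we normalize the other functions in the family of $a_0$ so that $|D_a|<2s/13$.

Let $P$ be a largest level set of $a_0$. After subtracting a common constant, $a_0=0$ on $P$.

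*Case 1: $|P|\le6s/13$.* By the spanning hypothesis and $s\ge3$, some $a$ outside the family of $a_0$ has a point $x\in D_a$. Since $|D_a|+2|P|<s$, there is $y\notin D_a$ with $a_0(y)\notin\{a_0(x),a(x)\}$. Both $a$ and $a'=a_0$ separate $x,y$. Moreover $\beta\ne1$, because $a-a_0$ vanishes at $y$ but not at $x$. Outside $D_a$ we have $a-\beta a_0=(1-\beta)a_0$. Thus $|Z|\le|D_a|+|P|<7s/13$, contradicting (2).

*Case 2: $|P|>6s/13$.* Say that $a$ *covers* $x$ if $x\in D_a$. A function that separates two points of $P$ covers one of them. The spanning hypothesis therefore has two consequences. The set $P'$ of covered points of $P$ has size at least $|P|-1\ge1$. Also, no two points of $P'$ are covered only by one and the same family.

For each $x\in P'$, choose two covering functions from different families if possible, and one otherwise. Let $D(x)$ be the union of their sets $D_a$. Then $x\in D(x)$ and $|D(x)|<3s/13$. The number of pairs $\{x,y\}\subseteq P'$ with $y\in D(x)$ or $x\in D(y)$ is less than
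$$|P'|\Big(\frac{3s}{13}-1\Big)<\binom{|P'|}2 .$$
Take a pair with neither property. We can pick a chosen function $a$ of $x$ and a chosen function $a'$ of $y$ from different families. Then $a(x)\ne0=a(y)$ and $a'(x)=0\ne a'(y)$. So $a-\beta a'$ equals $a(x)\ne0$ on $Z$. It vanishes on $P\setminus(D_a\cup D_{a'})$, which has more than $3s/13$ elements. This contradicts (2). □

*Proof of Lemma 4.8.* To *contract* a subfamily means to pass to the quotient by its span. This does not increase $\nu$, as functionals pull back. It also preserves the bound on circuits: a circuit of the quotient extends to a circuit of $U$ by adding vectors from a basis of the contracted subfamily.

We use induction on $\dim E$, the case $E=0$ being trivial. By duplicating a non-zero vector if necessary, we may assume that the largest circuit has exactly $c\ge2$ elements. Call a circuit *long* if it has more than $13c/14$ elements. Choose a long circuit $C_1$ and contract it, then choose a long circuit $C_2$ of the quotient, and so on. Stop at $C_k$ when no long circuit remains. We will prove
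$$k\le2\nu(U).\tag{3}$$
This suffices. The contractions remove at most $k(c-1)\le2(c-1)\nu(U)$ dimensions. If $13c/14\ge2$, then by induction the final quotient has dimension at most $28(13c/14-1)\nu(U)\le26(c-1)\nu(U)$. Otherwise its non-zero vectors are independent, and its dimension is at most $\nu(U)$.

*Coordinates on a circuit.* Rescale a circuit $C$ so that its vectors sum to zero. A vector of its span is $\sum_{u\in C}a(u)u$ for a function $a$ that is unique up to an additive constant. For non-empty $Z\subseteq C$, the family $C\setminus Z$ is independent. It spans this vector exactly when $a$ is constant on $Z$. If $Z$ is a level set of $a$, all coefficients are non-zero. Taking a smallest level set, every non-zero vector of the span is a combination, with non-zero coefficients, of an independent family of at least $|C|/2$ elements of $C$. We call this family a *half* for the vector.

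*The spans are independent.* Suppose that $C_1,\dots,C_{i-1}$ are circuits of $U$ whose spans $E_1,\dots,E_{i-1}$ form a direct sum. The dependency of $C_i$ in the quotient evaluates in $E$ to $\sum_{j<i}w_j$ with $w_j\in E_j$. Then $C_i$, together with a half for each non-zero $w_j$, is a circuit of $U$. If some $w_j\neq0$, it has more than $\frac32\cdot\frac{13}{14}c>c$ elements. So all $w_j$ vanish, $C_i$ is a circuit of $U$, and its span $E_i$ extends the direct sum.

By contracting vectors of $U$ that complete this sum to $E$, we may assume $E=E_1\oplus\dots\oplus E_k$ when proving (3).

*Links.* Let $u\in U$ have at least two non-zero components in this decomposition. Together with a half for each of them, $u$ forms a circuit. As above, three components would make it too large. So $u$ has exactly two, say in $E_i$ and $E_j$, and we call it an *$ij$-link*. Its circuit shows that $c>1+13c/14$, and hence $|C_i|>13$.

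Fix an index $i$ that has a link. For $j\ne i$, let $\mathcal A_j$ consist of functions on $C_i$ representing the $E_i$-components of the $ij$-links. Suppose that Lemma 4.9 applies. It gives an $ij$-link $u$ and an $ij'$-link $u'$ with $j\ne j'$, together with $\beta$ and $Z$. Let $X$ be the union of $C_i\setminus Z$, a half for the $E_j$-component of $u$, and a half for the $E_{j'}$-component of $u'$.

The family $X$ is independent. It does not span $u$, because $a$ is not constant on $Z$. It spans $u-\beta u'$ with all coefficients non-zero. So $X\cup\{u,u'\}$ is a circuit, and its size exceeds
$$\Big(\frac1{13}+\frac12+\frac12\Big)\frac{13c}{14}=c .$$
This is impossible, so the spanning hypothesis of Lemma 4.9 fails. That is, there is an index $j(i)$ such that the $E_i$-components of all $ij$-links with $j\ne j(i)$ do not span $E_i$.

*The functionals.* Choose a non-zero functional $x_i$ that vanishes on these components and on all $E_l$ with $l\ne i$. If $i$ has no link, impose only the second requirement. If $x_i$ and $x_j$ are both non-zero on some $u\in U$, then $u$ is an $ij$-link, $j(i)=j$ and $j(j)=i$. Conflicting pairs thus form a matching. Dropping one functional from each pair proves (3). □

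*Proof of Theorem 4.6.* Let $U$ be the set of normals of all regions. By symmetry $U=-U$, so every circuit becomes positive after changing signs. By Lemma 4.7, all circuits have at most $h$ elements. If $U$ does not span $\mathbb R^d$, add a basis of a complement, which creates no circuit. Lemma 4.8 gives $m\ge d/(28r)$ disjoint functionals $\langle\cdot,x_i\rangle$. Each is non-zero on a vector on which the others vanish, so the $x_i$ are independent.

On their span, each $\langle u,\cdot\rangle$ with $u\in U$ depends on at most one coordinate. Its maximum over the bounding box of $S$ therefore equals its maximum over $S$. Every region is an intersection of half-spaces with normals in $U$. Hence every region that contains $S$ contains this box. □

### 4.3 A matching algorithm

Partition the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$. *Block validity* requires convex validity within each block. It is symmetric, and its regions are the half-spaces that involve only one block.

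**Algorithm 1** Centralized block aggregation

1. Receive $v_1,\dots,v_n$.
2. In each block, choose a point common to the convex hulls of all choices of $n-t$ projected vectors.
3. Return the concatenation of these points.

Since $n>(r+1)t$, any $r+1$ of the hulls share a vector, and Helly's theorem provides the point in Line 2. For $n>3t$, synchronous clients achieve the same without a server by running the protocol of [11] in each block. Blocks of size one give box validity.

**Theorem 4.10.** *Let $\sigma_N^*$ be the infimum of $\sigma_N$ over all solvable symmetric conditions. Then*
$$\sqrt{\min\Big\{N,\Big\lceil\frac d{28r}\Big\rceil\Big\}}\ \le\ \sigma_N^*\ \le\ \sqrt{\min\Big\{N,\Big\lceil\frac dr\Big\rceil\Big\}} .$$
*If $d\ge28rN$, then $\sigma_N^*=\sqrt N$, and box validity attains this value.*

*Proof.* Let $v_1,\dots,v_N\in B(0,1)$, and let $y$ be block valid. Summing over the blocks $b$ gives $\|y\|^2\le\sum_b\max_i\|v_i[b]\|^2$. This is at most the number of blocks, and at most $\sum_i\|v_i\|^2\le N$. Translation and scaling give the upper bound. The same calculation gives $\sigma_N\le\sqrt N$ for box validity.

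For the lower bound, take $q=\min\{N,\lceil d/(28r)\rceil\}$ of the vectors from Theorem 4.6, normalized to unit length. Choose their signs in turn so that $\langle x_i,x_1+\dots+x_{i-1}\rangle\ge0$. The set $S=\{x_1,\dots,x_q\}$ lies in $B(0,1)$. Its bounding box in this basis contains $x_1+\dots+x_q$, which has norm at least $\sqrt q$. □

## 5 Consequences

**Does tolerating fewer failures help?** In high dimension, it does not. If $d\ge28n^2$, every symmetric condition that tolerates one Byzantine client has $\sigma_n\ge\sqrt n$. Box validity has this stretch, and tolerates $t<n/2$ with a server and $t<n/3$ without one.

**Can a rule keep a dimension-free guarantee when its outputs are reused?** For a centralized rule $F$, let the *reach* of a set $X$ be the smallest convex set that contains $X$ and is preserved by $F$. It consists of the vectors obtainable from $X$ by repeatedly forming weighted averages and applying $F$, with at most $t$ arbitrary inputs per application. Lemma 4.1 and Theorem 4.3 give a negative answer for every rule.

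**Corollary 5.1.** *For every map $F:(\mathbb R^d)^n\to\mathbb R^d$, the supremum of the diameters of the reaches of unit balls is at least $\frac1{32h}\sqrt{d/\ln(22d)}$.*

**Which rules keep the reach bounded?** At maximal resilience, there is essentially one among the translation-equivariant rules.

**Theorem 5.2.** *Let $2t<n\le3t$, and let $F$ commute with translations. Every ball has bounded reach if and only if $F$ satisfies box validity in some basis of $\mathbb R^d$. For $n=2t+1$, this holds if and only if $F$ is the coordinate-wise median in some basis.*

*Proof.* A box-valid rule preserves all boxes of its basis, so reaches of balls are bounded.

Conversely, let $K_\lambda$ be the reach of $B(0,\lambda)$, and let $U$ be the set of normals of all $K_\lambda$. The rule preserves all translates of these sets, and $h=2$. By Lemma 4.7, positive circuits in $U$ have two elements. Since $K_1$ is bounded, the convex cone generated by $U$ is $\mathbb R^d$. For $u\in U$, write $-u$ as a positive combination of independent normals. Together with $u$ they form a positive circuit, so $-u\in U$. After changing signs, every circuit is positive and so has two elements. Hence $U=\{\pm u_1,\dots,\pm u_d\}$ for a basis $u_1,\dots,u_d$.

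In the coordinates $\langle u_i,\cdot\rangle$, the closure of $K_\lambda$ is thus a box with sides at least $2\lambda$. Let $S$ be the set of honest inputs, and fix $u\in U$ and $\varepsilon>0$. For large $\lambda$, some translate of $K_\lambda$ contains $S$ in its interior and lies in $\{\langle u,\cdot\rangle\le\max_{v\in S}\langle u,v\rangle+\varepsilon\}$. The output lies in this translate. Letting $\varepsilon\to0$ gives box validity.

If $n=2t+1$, each output coordinate must lie in the range of the $t+1$ smallest values and in the range of the $t+1$ largest values. Only the median does. Conversely, the median lies in the range of any $t+1$ values. □

**What remains open?** Theorem 4.2 concerns arbitrarily many inputs, and it differs from the upper bound by a factor $O(\sqrt{(n/t)\log d})$. We do not know whether the bound $\sqrt n$ on $n$ inputs holds without symmetry. We also do not know whether the constant 28 can be replaced by 1, which would make block validity exactly optimal among symmetric conditions for all parameters.
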